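# STRONG CONVERGENCE OF THE HYBRID STEEPEST DESCENT METHOD FOR W-MAPPINGS WITH VANISHING WEIGHTS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the hybrid steepest descent method for a strongly monotone Lipschitzian variational inequality over the common fixed points of countably many nonexpansive mappings. The weights of the W-mappings may change at every step. Each weight must eventually stay away from 1, but it may tend to 0 or vanish for arbitrarily long periods. We give two conditions on the steps and weights which are necessary for strong convergence on all problems. They are sufficient unless the weights contain a pattern that we call a staircase, and an example shows that this exception cannot be omitted. In particular, they are sufficient if only finitely many of the weight sequences degenerate. The convergence theorem extends to $\kappa$-demicontractive mappings $T$ with $I-T$ demiclosed at zero, $0<\kappa<1$, when the weights are at most $((1-\kappa)/(1+\kappa))^2$. This bound is best possible.

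2020 *Mathematics Subject Classification.* Primary 47J25; Secondary 47H09, 47J20.
*Key words and phrases.* variational inequality, hybrid steepest descent method, W-mapping, nonexpansive mapping, demicontractive mapping.

## 1. Introduction

Let $H$ be a real Hilbert space and let $A:H\to H$ be $\alpha$-strongly monotone and $\beta$-Lipschitzian, that is, $\alpha,\beta>0$ and
$$\langle x-y,Ax-Ay\rangle\ge\alpha\|x-y\|^2,\qquad \|Ax-Ay\|\le\beta\|x-y\|$$
for $x,y\in H$. Every nonempty closed convex set $C$ contains exactly one point $u^*$ with $\langle z-u^*,Au^*\rangle\ge0$ for all $z\in C$. We call it the solution of $VI(C,A)$. When $C$ is the fixed point set $F(T)$ of a nonexpansive mapping, Yamada's *hybrid steepest descent method* [12] approximates $u^*$ without projecting onto $C$.

Iemoto and Takahashi [6, Theorem 3.1] treated $C=\bigcap_{i=1}^\infty F(T_i)$, with nonexpansive $T_i$, by the scheme
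$$x_1\in H,\qquad x_{n+1}=(I-\lambda_n\rho A)W_nx_n. \tag{1}$$
Here $\rho\in(0,2\alpha/\beta^2)$, $\lambda_n\in(0,1]$, and $W_n$ is the W-mapping [10] built from $T_1,\dots,T_n$ with fixed weights $\gamma_i\in[a,b]\subset(0,1)$. They proved that $x_n\to u^*$ under the conditions

(C1) $\lim_{n\to\infty}\lambda_n=0$;

(C2) $\sum_{n=1}^\infty\lambda_n=\infty$.

Their statement says "inverse strongly monotone", but the proof uses strong monotonicity; see also [1, Theorem 3.4].

Aoyama and Kimura [1] reduced this theorem to the convergence of a Halpern type iteration. Aoyama and Kohsaka [2] studied sequences of quasi-nonexpansive mappings, and Gibali, Reich and Zalas [4] allowed each constraint to be used just once in a bounded number of steps. The closest result is due to Sulaver [11, Theorem 4.3]. It concerns a viscosity scheme whose W-mappings have variable weights $\gamma_{n,i}$ with
$$0<\liminf_{n\to\infty}\gamma_{n,i}\le\limsup_{n\to\infty}\gamma_{n,i}<1\quad\text{for every }i. \tag{2}$$
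By [1, Theorem 3.2], such weights can also be used in (1). Examples in [11, Proposition 4.7] show that neither bound in (2) can simply be deleted.

Our aim is to find what should replace the lower bound in (2). Put $\Gamma_{n,i}=\gamma_{n,1}\cdots\gamma_{n,i}$. For a finite set $J\subset\mathbb N$, write $\lambda(J)=\sum_{n\in J}\lambda_n$ and $\Gamma_i(J)=\sum_{n\in J}\Gamma_{n,i}$. We introduce the condition

(D) for every $i$, $\Gamma_i(J_k)\to\infty$ whenever $J_k$ are intervals of integers with $\min J_k\to\infty$ and $\inf_k\lambda(J_k)>0$.

One-point intervals show that (D) implies (C1), and under (2) the two are equivalent. Keeping the upper bound in (2), we prove the following.

* Conditions (C2) and (D) are necessary for (1) to converge to $u^*$ on all problems. They are sufficient if the weights have no *staircase* (Section 2), and also if $\dim H<\infty$ (Theorems 3.1 and 3.2).
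* This determines all admissible steps and weights for finite families. For countable families it determines all weights which work under (C1) and (C2) alone (Theorem 3.2).
* Every array of weights with a staircase admits a counterexample with quasi-nonexpansive mappings, and some array admits one with nonexpansive mappings (Theorem 3.3).
* The convergence theorem holds for $\kappa$-demicontractive mappings with the demiclosedness property if the weights are at most $((1-\kappa)/(1+\kappa))^2$, where $0<\kappa<1$. It fails for every larger constant weight below 1 (Theorem 3.4). The mappings enter $W_n$ directly, without the preliminary relaxation used for instance in [8].

We do not determine all admissible steps for an array with a staircase.

Condition (D) places no bound on the number of steps between two uses of a mapping, so the usual proof through small residuals is not available. We use the nested form of $W_n$ instead. It shows that, over suitable intervals, the distance from $u^*$ to an infeasible weak limit of the iterates must strictly increase.

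## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. For integers, $[m,n)$ denotes $\{m,\dots,n-1\}$. The notation $\lambda(J)$ for sums is used for other sequences as well. The metric projection onto a closed convex set $K$ is $P_K$.

Let $0\le\kappa<1$. A mapping $T:H\to H$ with $F(T)\neq\emptyset$ is *$\kappa$-demicontractive* if
$$\|Tx-z\|^2\le\|x-z\|^2+\kappa\|x-Tx\|^2\quad\text{for }x\in H,\ z\in F(T).$$
For $\kappa=0$ it is called *quasi-nonexpansive*. The inequality is affine in $z$, and a point $z$ satisfying it for all $x$ is fixed. Hence $F(T)$ is closed and convex.

Let $\mathcal D_\kappa$ be the class of $\kappa$-demicontractive $T$ for which $I-T$ is *demiclosed at zero*: $z_k\rightharpoonup z$ and $z_k-Tz_k\to0$ imply $Tz=z$. Nonexpansive mappings with a fixed point belong to $\mathcal D_0$ [9]. A *$\kappa$-strict pseudocontraction* is a mapping satisfying
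$$\|Tx-Ty\|^2\le\|x-y\|^2+\kappa\|(I-T)x-(I-T)y\|^2 .$$
If it has a fixed point, it belongs to $\mathcal D_\kappa$, because $\kappa I+(1-\kappa)T$ is nonexpansive.

An *array* is a family $\{\gamma_{n,i}\}_{n,i\in\mathbb N}\subset[0,1]$ such that, for each $n$, there is $m_n$ with $\gamma_{n,i}=0$ for $i>m_n$. Given $T_1,T_2,\dots$, put $U_{n,i}=I$ for $i>m_n$ and
$$U_{n,i}=\gamma_{n,i}T_iU_{n,i+1}+(1-\gamma_{n,i})I,\qquad W_n=U_{n,1}.$$
The W-mappings of [6] correspond to $m_n=n$ and $\gamma_{n,i}=\gamma_i$ for $i\le n$. We set
$$\Gamma_{n,0}=1,\qquad C_0=H,\qquad C_i=\bigcap_{j\le i}F(T_j),\qquad C=\bigcap_{i}C_i .$$
The upper bounds on the weights are the following.

$(B_0)$ $\limsup_{n\to\infty}\gamma_{n,i}<1$ for every $i$.

$(B_\kappa)$, for $0<\kappa<1$: $\gamma_{n,i}\le b_\kappa:=\left(\frac{1-\kappa}{1+\kappa}\right)^2$ for all $n,i$.

**Definition.** An array has a *staircase* if there are $i_1<i_2<\cdots$ with the following property. For every $l\in\mathbb N$ there are integers $l\le n_1<\dots<n_{l+1}$ such that
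$$\Gamma_{i_s}[n_s,n_{s+1})\ge l,\qquad \Gamma_{i_{s+1}}[n_s,n_{s+1})\le 1/l\qquad(s=1,\dots,l).$$

*Remark 1.* Suppose that $\liminf_n\gamma_{n,i}>0$ for all but finitely many $i$. For each large $s$ there is then $c>0$ with $\Gamma_{n,i_{s+1}}\ge c\,\Gamma_{n,i_s}$ for all large $n$. So there is no staircase, however the remaining weights behave.

**Lemma 2.1** ([12]). *Let $A$ be $\alpha$-strongly monotone and $\beta$-Lipschitzian, let $\rho\in(0,2\alpha/\beta^2)$, and put $\sigma=1-\sqrt{1-\rho(2\alpha-\rho\beta^2)}\in(0,1]$. Then $I-\lambda\rho A$ is $(1-\sigma\lambda)$-Lipschitzian for every $\lambda\in[0,1]$.*

We also use the inequality
$$\|x+y\|^2\le\|x\|^2+2\langle y,x+y\rangle. \tag{3}$$

Finally, a bounded sequence in $H$ has a weak limit along every free ultrafilter on $\mathbb N$. Bounded subsets of separable subspaces are weakly metrizable. Therefore any two bounded sequences converge weakly to their ultrafilter limits along a common subsequence.

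## 3. Main theorems

We begin with a descent inequality for points which satisfy only the first few constraints. For $\kappa=0$ and $z\in C$ it is essentially [11, (3.6)]. The constants for $\kappa>0$ come from the discrete Hardy weight of [7].

**Lemma 3.1.** *Let $0\le\kappa<1$, let $T_1,T_2,\ldots\in\mathcal D_\kappa$, and let the array satisfy $(B_\kappa)$. There are numbers $c_{n,j}\ge0$, with $\liminf_n c_{n,j}>0$ for every $j$, such that*
$$\|W_nx-z\|^2\le\|x-z\|^2-\sum_{j<i}c_{n,j}\Gamma_{n,j}\|h_j\|^2+\Gamma_{n,i}\|h_i\|\bigl(2\|x-z\|+3\|h_i\|\bigr) \tag{4}$$
*for all $n,i\in\mathbb N$, $x\in H$ and $z\in C_{i-1}$, where $h_j=T_jU_{n,j+1}x-x$.*

*Proof.* We omit the index $n$. Note that $U_jx=x+\gamma_jh_j$, and put $d_j=\|x-z\|^2-\|U_jx-z\|^2$. We have
$$\|U_jx-z\|^2=(1-\gamma_j)\|x-z\|^2+\gamma_j\|T_jU_{j+1}x-z\|^2-\gamma_j(1-\gamma_j)\|h_j\|^2 .$$
For $j<i$, demicontractivity therefore gives
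$$d_j\ge\gamma_j\bigl(d_{j+1}+(1-\gamma_j)\|h_j\|^2-\kappa\|h_j-\gamma_{j+1}h_{j+1}\|^2\bigr).$$
Multiplying by $\Gamma_{j-1}$ and summing, we get
$$d_1\ge\Gamma_{i-1}d_i+\sum_{j<i}\Gamma_j\bigl((1-\gamma_j)\|h_j\|^2-\kappa\|h_j-\gamma_{j+1}h_{j+1}\|^2\bigr). \tag{5}$$
Moreover, $\Gamma_{i-1}d_i\ge-\Gamma_i\|h_i\|(2\|x-z\|+\|h_i\|)$. If $\kappa=0$, this proves (4) with $c_{n,j}=1-\gamma_{n,j}$.

Let $\kappa>0$, $b=b_\kappa$ and $s_j=\sqrt{b(1+1/j)}$. Since $\Gamma_j\gamma_{j+1}^2\le b\Gamma_{j+1}$,
$$\Gamma_j\|h_j-\gamma_{j+1}h_{j+1}\|^2\le(1+s_j)\Gamma_j\|h_j\|^2+(b+b/s_j)\Gamma_{j+1}\|h_{j+1}\|^2 .$$
Insert this into the sum in (5) and use $1-b=\kappa(1+\sqrt b)^2$. For $j<i$, the coefficient of $\Gamma_j\|h_j\|^2$ is at least
$$c_{n,j}:=\kappa\sqrt b\,\Bigl(2-\sqrt{1+1/j}-\sqrt{1-1/j}\Bigr)>0 .$$
The coefficient of $\Gamma_i\|h_i\|^2$ coming from the sum is at least $-2$. This gives (4). □

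In addition to the hypotheses of Lemmas 2.1 and 3.1, assume that $C\ne\emptyset$. Let $u^*$ solve $VI(C,A)$ and let $\{x_n\}$ be given by (1). Taking $i>m_n$ in (4), we see that $\|W_nx-z\|\le\|x-z\|$ for $z\in C$. By Lemma 2.1,
$$\|x_{n+1}-u^*\|\le(1-\sigma\lambda_n)\|x_n-u^*\|+\lambda_n\rho\|Au^*\| .$$
Thus $\{x_n\}$ is bounded and $\|x_{n+1}-W_nx_n\|=O(\lambda_n)$. Put
$$\Delta_n=\|x_n-u^*\|^2-\|W_nx_n-u^*\|^2\ge0 .$$
There is a constant $M$ such that
$$\bigl|\,\|x_{n}-u^*\|^2-\|x_m-u^*\|^2+\Delta[m,n)\,\bigr|\le M\lambda[m,n)\quad\text{for }m\le n. \tag{6}$$

Define the residuals
$$R_{n,i}=\max_{j\le i}\ \max\bigl\{\|T_jU_{n,j+1}x_n-x_n\|,\ \|U_{n,j+1}x_n-x_n\|\bigr\}.$$
For $j\le i$ we have $\Gamma_{n,i}\le\Gamma_{n,j}$ and $\Gamma_{n,i}\gamma_{n,j+1}^2\le\Gamma_{n,j+1}$. So (4), applied to $u^*$ with a large index, provides constants $M_i$ with
$$\Gamma_{n,i}R_{n,i}^2\le M_i\Delta_n\quad\text{for all large }n. \tag{7}$$
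Demiclosedness, applied to the points $U_{n_k,j+1}x_{n_k}$, gives
$$R_{n_k,i}\to0,\quad x_{n_k}\rightharpoonup q\quad\Longrightarrow\quad q\in C_i. \tag{8}$$

The next lemma is the main step.

**Lemma 3.2.** *In this setting, suppose that the array has no staircase, or that the bounded closed subsets of some $C_r$ are compact. Let $J_k=[p_k,p_k')$ be intervals such that*
$$p_k\to\infty,\qquad \lambda(J_k)+\Delta(J_k)\to0,\qquad \Gamma_i(J_k)\to\infty\ \text{ for every }i .$$
*If $x_{p_k}\rightharpoonup q\notin C$ and $x_{p_k'}\rightharpoonup q'$, then $\|q'-u^*\|>\|q-u^*\|$.*

*Proof.* After a translation, $u^*=0$.

*Step 1.* Let $p_k\le s_k\le t_k\le p_k'$, $x_{s_k}\rightharpoonup v$ and $x_{t_k}\rightharpoonup v'$. We claim that
$$\langle v'-v,z\rangle\ge0 \tag{9}$$
for all $z\in C$, and for all $z\in C_{i-1}$ if $\Gamma_i[s_k,t_k)$ is bounded in $k$.

In the second case, (4), (7) and the Cauchy–Schwarz inequality bound $\|x_{t_k}-z\|^2-\|x_{s_k}-z\|^2$ from above by a constant multiple of
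$$\lambda(J_k)+\sqrt{\Gamma_i[s_k,t_k)\,\Delta(J_k)}+\Delta(J_k),$$
which tends to $0$. In the first case a constant multiple of $\lambda(J_k)$ suffices. By (6), $\|x_{t_k}\|^2-\|x_{s_k}\|^2\to0$. Expanding the squares gives (9).

*Step 2.* Choose $\varepsilon_k>0$ with $\varepsilon_k\to0$ and $\Delta(J_k)/\varepsilon_k^2\to0$. For fixed $i\ge1$, (7) gives
$$\Gamma_i\bigl(\{n\in J_k:R_{n,i}>\varepsilon_k\}\bigr)\le M_i\Delta(J_k)/\varepsilon_k^2\to0 .$$
Since $\Gamma_i(J_k)\to\infty$, for large $k$ there is a first $n\in J_k$ with $R_{n,i}\le\varepsilon_k$. Call it $n_k^i$, and put $n_k^0=p_k$. Then $n_k^i\le n_k^{i+1}$ for large $k$, and
$$\Gamma_i[p_k,n_k^i)\to0. \tag{10}$$

Pass to a diagonal subsequence along which $x_{n_k^i}\rightharpoonup q_i$ for every $i$, and $\Gamma_i[n_k^i,n_k^j)$ converges in $[0,\infty]$ for all $i<j$. Then $q_0=q$, and $q_i\in C_i$ by (8). By (10), we may apply (9) on $[n_k^i,n_k^{i+1})$ with $z=q_i$. This gives
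$$\|q_{i+1}\|^2\ge\|q_i\|^2+\|q_{i+1}-q_i\|^2 .$$
Choose $i_0$ with $q\notin C_{i_0}$. Then $q_{i_0}\ne q_0$, and hence
$$\|q_i\|\ge\|q_{i_0}\|>\|q\|\quad\text{for }i\ge i_0. \tag{11}$$

*Step 3.* Let $\bar q$ be a weak cluster point of the bounded sequence $\{q_j\}$. The sets $C_j$ decrease and are weakly closed, so $\bar q\in C$. We show that $\|\bar q\|>\|q\|$. Under the compactness assumption, $\bar q$ is a strong cluster point and (11) applies.

Suppose that there is no staircase. Then there is $i\ge i_0$ such that $\Gamma_i[n_k^i,n_k^j)$ is bounded in $k$ for every $j>i$. Indeed, otherwise we could choose $i_0<i_1<i_2<\cdots$ successively with
$$\Gamma_{i_s}[n_k^{i_s},n_k^{i_{s+1}})\to\infty\quad\text{for every }s,$$
and together with (10) this would be a staircase. For this $i$ we have $q_i\in C_{i-1}$, so (9) gives $\langle q_j-q_i,q_i\rangle\ge0$ for all $j>i$. Therefore $\langle\bar q,q_i\rangle\ge\|q_i\|^2$, and $\|\bar q\|\ge\|q_i\|>\|q\|$.

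Finally, apply (9) on $[n_k^j,p_k')$ with $z=\bar q\in C$. We get $\langle q'-q_j,\bar q\rangle\ge0$ for every $j$. Hence $\langle q',\bar q\rangle\ge\|\bar q\|^2$, and $\|q'\|\ge\|\bar q\|>\|q\|$. □

We can now prove the convergence theorem.

**Theorem 3.1.** *Let $H$ be a real Hilbert space and let $0\le\kappa<1$. Let $T_1,T_2,\ldots\in\mathcal D_\kappa$ have a nonempty set $C$ of common fixed points, and let the array satisfy $(B_\kappa)$. Let $A$ be $\alpha$-strongly monotone and $\beta$-Lipschitzian, let $\rho\in(0,2\alpha/\beta^2)$, and let $\{\lambda_n\}\subset(0,1]$ satisfy* (C2) *and* (D). *Assume one of the following:*

(a) *the array has no staircase;*

(b) *the bounded closed subsets of some $C_r$ are compact;*

(c) *$\lambda_n=o(\Gamma_{n,i})$ as $n\to\infty$, for every $i$.*

*Then every sequence generated by* (1) *converges strongly to the solution $u^*$ of $VI(C,A)$.*

*Proof.* By (C2), we can divide $\mathbb N$ into consecutive intervals $J_j$ with $1\le\lambda(J_j)\le2$. By (6), there is $M'$ with $\lambda(J_j)+\Delta(J_j)\le M'$ for all $j$. Fix $\eta>0$ and put
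$$V=\{x\in H:\langle x-u^*,-Au^*\rangle\ge\eta\},\qquad E=\{n:x_{n+1}\in V\}.$$
The set $V$ is weakly closed and disjoint from $C$. We claim that
$$\lambda(J_j\cap E)\to0. \tag{12}$$
Suppose instead that $\lambda(J_j\cap E)\ge\delta>0$ for infinitely many $j$.

In case (c), (7) gives $\sum_{n\in J_j}\lambda_nR_{n,i}^2\to0$ for every $i$. So there are $n_k\in E$ with $n_k\to\infty$ and $R_{n_k,k}\to0$. We have $\|x_{n+1}-x_n\|\le R_{n,1}+O(\lambda_n)$ and $\lambda_n\to0$. By (8), every weak cluster point of $\{x_{n_k+1}\}$ lies in $C\cap V$, a contradiction.

Assume (a) or (b), and fix $k\in\mathbb N$. Take a large $j$ with $\lambda(J_j\cap E)\ge\delta$. Since $\lambda_n\to0$, we can choose $t_0<\dots<t_{k^2}$ with
$$t_l-1\in J_j\cap E,\qquad \lambda[t_l,t_{l+1})\ge\frac{\delta}{2k^2}.$$
If $j$ is large enough, then $t_0\ge k$, and (D) gives $\Gamma_k[t_l,t_{l+1})\ge k$ for every $l<k^2$. Divide these $k^2$ intervals into $k$ groups of $k$ consecutive ones. On one group the sum of $\lambda_n+\Delta_n$ is at most $M'/k$.

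Thus, for every $k$, there are integers $k\le t(k,0)<\dots<t(k,k)$ such that all points $x_{t(k,l)}$ lie in $V$ and
$$\Gamma_k[t(k,l),t(k,l+1))\ge k\quad(0\le l<k),\qquad (\lambda+\Delta)[t(k,0),t(k,k))\le M'/k .$$

Fix a free ultrafilter on the indices $k$. For $\theta\in(0,1)$, let $q_\theta$ and $q_\theta'$ be the weak limits along it of $x_{t(k,\lfloor k\theta\rfloor)}$ and $x_{t(k,\lfloor k\theta\rfloor+1)}$. These points lie in $V$, hence outside $C$. Any two of them are ordinary weak limits along a common subsequence. Since $\Gamma_{n,i}\ge\Gamma_{n,k}$ for $i\le k$, Lemma 3.2 yields
$$\|q_\theta-u^*\|<\|q'_\theta-u^*\|<\|q_{\tau}-u^*\|\quad\text{for }0<\theta<\tau<1 .$$
So $\bigl(\|q_\theta-u^*\|,\|q_\theta'-u^*\|\bigr)$, $0<\theta<1$, are uncountably many disjoint nonempty open intervals in $\mathbb R$. This is impossible, and (12) is proved.

Since $\eta$ was arbitrary and $\{x_n\}$ is bounded, (12) implies
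$$e_j:=2\rho\sum_{n\in J_j}\lambda_n\max\{0,\langle x_{n+1}-u^*,-Au^*\rangle\}\to0 .$$
Put $a_n=\|x_n-u^*\|^2$. By (3) and Lemma 2.1,
$$a_{n+1}\le(1-\sigma\lambda_n)a_n+2\rho\lambda_n\langle x_{n+1}-u^*,-Au^*\rangle .$$
With $n_j=\min J_j$, we obtain $a_{n_{j+1}}\le\exp(-\sigma)a_{n_j}+e_j$, and $a_n\le a_{n_j}+e_j$ for $n\in J_j$. Hence $a_n\to0$. □

By Remark 1, Theorem 3.1 contains [6, Theorem 3.1] and covers every array satisfying (2).

We turn to necessity. Call an array and a sequence $\{\lambda_n\}\subset(0,1]$ *admissible* if (1) converges strongly to $u^*$ for every $H$, all nonexpansive $T_i$ with a common fixed point, and all $A$, $\rho$, $x_1$ as in Theorem 3.1.

**Theorem 3.2.** *Let the array satisfy $(B_0)$.*

(i) *Admissibility implies* (C2) *and* (D), *even if it is required only for $H=\mathbb R$. The converse holds if the array has no staircase. It holds for every array if only finite-dimensional spaces are considered.*

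(ii) *Suppose that $m_n\le r$ for all $n$. Then* (1) *converges strongly to the solution of $VI(C_r,A)$ for all nonexpansive $T_1,\dots,T_r$ with $C_r\ne\emptyset$ and all $H,A,\rho,x_1$ if and only if* (C2) *holds and* (D) *holds for $i=r$.*

(iii) *The array is admissible with every $\{\lambda_n\}$ satisfying* (C1) *and* (C2) *if and only if for each $i$ there is $L\in\mathbb N$ with $\liminf_n\Gamma_i[n,n+L)>0$.*

*Proof.* (i) Let $H=\mathbb R$ and $x_1=1$. With $T_j=I$ for all $j$, $A=I$ and $\rho=1/2$, we have $x_{n+1}=\prod_{l\le n}(1-\lambda_l/2)$. So (C2) is necessary.

Next take $T_i=0$, $T_j=I$ for $j\neq i$, $Ax=x-1$ and $\rho=1$. Then $u^*=0$ and
$$x_{n+1}=\lambda_n+(1-\lambda_n)(1-\Gamma_{n,i})x_n .$$
Choose $b<1$ with $\gamma_{n,1}\le b$ for large $n$. For $J=[m,m')$ with $m$ large,
$$x_{m'}\ge\Bigl(1-\prod_{n\in J}(1-\lambda_n)\Bigr)\prod_{n\in J}(1-\Gamma_{n,i})\ge\bigl(1-e^{-\lambda(J)}\bigr)e^{-\Gamma_i(J)/(1-b)}. \tag{13}$$
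So $x_n\to0$ forces (D) for this $i$. The converse statements are cases (a) and (b) of Theorem 3.1.

(ii) The same examples prove necessity. For sufficiency, put $T_i=I$ for $i>r$ and redefine $\gamma_{n,i}=1/2$ for $r<i\le n$. This does not change $W_n$. The new array satisfies (D) for all $i$, and it has no staircase by Remark 1.

(iii) The stated condition gives $\Gamma_i(J_k)\to\infty$ whenever $\min J_k\to\infty$ and $|J_k|\to\infty$. This excludes staircases, and together with (C1) it implies (D).

If the condition fails for some $i$, there are disjoint intervals $J_k$ with $|J_k|=k$ and $\Gamma_i(J_k)\le1$. Put $\lambda_n=1/k$ on $J_k$ and $\lambda_n=1/n$ elsewhere. Then (C1) and (C2) hold, but (D) fails. □

To show that staircases are a real obstruction, we need a geometric lemma. Turning a vector through successive orthogonal directions with little loss of norm is an idea from the examples of Genel and Lindenstrauss [3] and Hundal [5].

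**Lemma 3.3.** *Let $X$ be a separable infinite-dimensional Hilbert space. There are a unit vector $g$, a bounded sequence $\{v_t\}$, closed convex sets $K_t\ni0$, numbers $\ell_t\in\mathbb N$ (levels), and a division of $\mathbb N$ into consecutive finite intervals (cycles) such that, with $v_t'=P_{K_t}v_t$:*

(P1) *$\sum_t\|v_t'-v_{t+1}\|<\infty$;*

(P2) *$v_t,v_t'\in K_s$ whenever $s<t$ and $\ell_s\le\ell_t$;*

(P3) *on the $k$th cycle, $\ell_t$ is nondecreasing and takes exactly the values $1,\dots,L_k$, where $L_1<L_2<\cdots$;*

(P4) *one of the sets $K_t$ is $\{x:\langle x,g\rangle\le0\}$, and the $k$th cycle contains an index $t_k>1$ with $\langle v_{t_k},g\rangle=1$.*

*Proof.* Take an orthonormal system $\{g_k\}\cup\{e_{k,j}\}$. Put $g=g_1$, $N_1=1$, $N_{k+1}=N_k+2^k$ and $\varphi_k=\pi/2^{k+1}$. Let $q_0=0$ and $q_1=g_1$. For $j=N_k+l$ with $1\le l\le2^k$, let
$$q_j=\frac{\|q_{j-1}\|}{\cos\varphi_k}\bigl(\cos(l\varphi_k)g_k+\sin(l\varphi_k)g_{k+1}\bigr).$$
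The norms increase, and they are bounded because $\sum_k2^k\varphi_k^2<\infty$. The vectors $w_j=q_j-q_{j-1}$ satisfy
$$\langle w_j,q_{j-1}\rangle=0,\qquad\langle w_j,q_l\rangle\ge0\quad(l\ge j). \tag{14}$$
Also, $q_{N_k}$ is a multiple of $g_k$, so it is orthogonal to $q_l$ for $l\ge N_{k+1}$. Put $f_k=\sum_{j\le N_k}\|w_j\|e_{k,j}$. By (14), $\|f_k\|=\|q_{N_k}\|$.

A *turn* is a triple $(y,a,a')$ of mutually orthogonal vectors with $\|a\|=\|a'\|$. It starts at $y+a$ and ends at $y+a'$. The $k$th cycle consists of the following, in this order.

* For $j=1,\dots,N_k$, a turn of level $j$ with
$$y=q_{j-1}+\sum_{j<l\le N_k}\|w_l\|e_{k,l},\qquad a=\|w_j\|e_{k,j},\qquad a'=w_j .$$
* For each level $N_k+1,\dots,N_{k+1}$, one idle index $t$, with $v_t=q_{N_k}$ and $K_t=X$.
* A closing turn of level $L_k=N_{k+1}+1$ with $y=0$, $a=q_{N_k}$ and $a'=\|f_k\|f_{k+1}/\|f_{k+1}\|$.

Replace the $\nu$th turn in the whole list by $S=2^\nu$ indices of the same level. With $\psi=\pi/(2S)$, the $s$th of them has
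$$v_t=y+\cos((s-1)\psi)a+\sin((s-1)\psi)a',\qquad K_t=\{x:\langle x,\cos(s\psi)a'-\sin(s\psi)a\rangle\ge0\}.$$
Then $v_t'=y+\cos\psi\,\bigl(\cos(s\psi)a+\sin(s\psi)a'\bigr)$.

Each turn contributes $S(1-\cos\psi)\|a\|=O(2^{-\nu})$ to the sum in (P1). The passage to the next cycle adds at most $\|f_{k+1}\|-\|f_k\|$. This proves (P1), and (P3) is clear. For (P4), take the last set of the first closing turn, and let $t_k$ be the first index after the turn of level 1 in the $k$th cycle.

Within one turn, (P2) follows from the formulas for $v_t$ and $v_t'$. All sets of a turn contain $\{x:\langle x,a\rangle\le0\le\langle x,a'\rangle\}$. So it suffices to check these two inequalities for the points $x=v_t,v_t'$ of later turns of at least the same level.

The coordinates of such a point $x$ along the vectors $e_{k,j}$ are nonnegative. Its component in the span of $\{g_k\}$ lies on the segment $[q_{j'-1},q_{j'}]$ for a non-closing turn of level $j'$, and on $[0,q_{N_{k'}}]$ for the closing turn of the $k'$th cycle.

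If the earlier turn has $a=\|w_j\|e_{k,j}$ and $a'=w_j$, then $\langle x,a\rangle=0$, and $\langle x,a'\rangle\ge0$ by (14). If the earlier turn closes the $k$th cycle, then $\langle x,a'\rangle\ge0$. In that case $\langle x,a\rangle=0$, because only vectors $q_l$ with $l\ge N_{k+1}$ occur in $x$.

Finally, each idle point is the starting point of the following closing turn, whose level exceeds all earlier levels. This completes the proof of (P2). □

**Theorem 3.3.** (i) *For every array with a staircase, there are steps satisfying* (C2) *and* (D), *and mappings $T_i\in\mathcal D_0$ on a separable Hilbert space with a common fixed point, such that some sequence* (1) *does not converge strongly to $u^*$. One can take $\rho=1$ and $Ax=x-g$ with a unit vector $g$.*

(ii) *For some array with entries in $\{0,1/2\}$, the same happens with nonexpansive mappings.*

*Proof.* We use the objects of Lemma 3.3 and begin with an argument common to both parts.

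Suppose that $E_1,E_2,\dots$ are consecutive finite intervals, that $\theta_n\in[0,1]$ satisfy $\theta(E_t)\ge t$, and that $V_n$ are nonexpansive mappings on $X$ with $V_n0=0$ and
$$\sum_t\sum_{n\in E_t}\ \sup_{x\in[v_t,v_t']}\|V_nx-x-\theta_n(v_t'-x)\|<\infty. \tag{15}$$
Put
$$\lambda_n=\frac1{k+1}\ \text{ if }n+1=\min E_{t_k},\qquad\lambda_n=2^{-n}\ \text{ otherwise}. \tag{16}$$
We claim that no sequence $\xi_{n+1}=\lambda_ng+(1-\lambda_n)V_n\xi_n$ converges strongly to $0$.

Define $\zeta_n=v_t$ for $n=\min E_t$, and $\zeta_{n+1}=\zeta_n+\theta_n(v_t'-\zeta_n)$ when $n,n+1\in E_t$. At the last index of $E_t$, this recursion would give a point within $e^{-t}\|v_t-v_t'\|$ of $v_t'$. So (P1) and (15) imply $\sum_n\|\zeta_{n+1}-V_n\zeta_n\|<\infty$.

Suppose that $\xi_n\to0$. By (3), there is a summable sequence $\{\delta_n\}$ with
$$\|\xi_{n+1}-\zeta_{n+1}\|^2\le\|\xi_n-\zeta_n\|^2+\delta_n+2\lambda_n\langle g-V_n\xi_n,\ \xi_{n+1}-\zeta_{n+1}\rangle .$$
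The inner products are bounded. By (P4), they tend to $-1$ along the indices with $n+1=\min E_{t_k}$. Summation gives $\|\xi_n-\zeta_n\|^2\to-\infty$, a contradiction. This proves the claim.

The steps (16) satisfy (C2). In both constructions below, $\Gamma_{L_k}(E_t)\ge1$ for the last index $t$ of the $k$th cycle. If $\min J_j\to\infty$ and $\inf_j\lambda(J_j)>0$, then the number of cycles all of whose intervals $E_t$ lie in $J_j$ tends to infinity. Hence (D) holds as well.

*Proof of* (ii). Start $E_1$ at $1$, and choose successively
$$\varepsilon_t=\frac{2^{-t}}{1+|E_1|+\dots+|E_{t-1}|},\qquad |E_t|\ge\frac{t\,2^{\ell_t}}{\varepsilon_t}.$$
For $n\in E_t$, put $\gamma_{n,i}=1/2$ if $i\le\ell_t$ and $\gamma_{n,i}=0$ otherwise, and let $\theta_n=2^{-\ell_t}\varepsilon_t$. Define
$$T_i=I+\sum_{s:\,\ell_s=i}\varepsilon_s(P_{K_s}-I).$$
This is a convex combination of $I$ and projections fixing $0$. So it is nonexpansive, and $F(T_i)=\bigcap_{\ell_s=i}K_s$. By (P4), $u^*=P_Cg=0$.

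Let $n\in E_t$ and $x\in[v_t,v_t']$. Deleting the terms with $s>t$ from all $T_i$ changes $W_nx$ by at most $\|x\|\sum_{s>t}\varepsilon_s$. By (P2), the projections with $s<t$ and $\ell_s\le\ell_t$ fix the segment pointwise. After the deletion, $W_nx$ therefore equals $x+\theta_n(v_t'-x)$. Since
$$\sum_t|E_t|\sum_{s>t}\varepsilon_s\le\sum_s2^{-s},$$
condition (15) holds with $V_n=W_n$, and the claim applies.

*Proof of* (i). Let $i_1<i_2<\cdots$ define the staircase. For $k=1,2,\dots$, choose consecutive intervals $J_{k,1},\dots,J_{k,L_k}$ beyond those already chosen, with
$$\sum_{s\le L_k}\Gamma_{i_{s+1}}(J_{k,s})\le2^{-k}. \tag{17}$$
Take each $\Gamma_{i_s}(J_{k,s})$ so large that $J_{k,s}$ can be divided into consecutive intervals $E_t$ with $\Gamma_{i_s}(E_t)\ge t$, one for each index $t$ of level $s$ in the $k$th cycle. Extend the last interval of each cycle up to the beginning of the next cycle. Put $\theta_n=\Gamma_{n,i_{\ell_t}}$ for $n\in E_t$.

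Let $V_n$ be the W-mapping on $X$ with weights $\gamma_{n,i}$ whose $i_s$th mapping is the projection onto
$$\bigcap\{K_t:\ell_t=s,\ \min E_t\le n\},$$
and whose other mappings are $I$. An empty intersection means $X$.

Let $n\in E_t$, with $t$ in the $k$th cycle, and let $s=\ell_t$ and $x\in[v_t,v_t']$. Replace the projections of levels above $s$ by $I$. By (P2), $V_nx$ then becomes $x+\theta_n(v_t'-x)$. The replacement changes $V_nx$ by at most $2\Gamma_{n,i_{s+1}}\|x\|$, and it changes nothing if $s=L_k$. Hence (17) gives (15).

It remains to remove the dependence of the projections on $n$. With the steps (16), define
$$c_{1,s}=2^{-s},\qquad c_{n+1,s}=(1-\lambda_n)(1-\Gamma_{n,i_s}/2)\,c_{n,s}.$$
These numbers are positive and strictly decreasing in $n$. For $\tau\ge0$ put
$$D_s(\tau)=\bigcap\{K_t:\ell_t=s,\ c_{\min E_t,\,s}\ge\tau\}.$$
On $H=X\oplus\ell^2$, let $T_{i_s}$ send $(x,c)$ to $(P_{D_s(|c_s|)}x,\ c')$, where $c'$ is $c$ with its $s$th coordinate halved. Let the other $T_i$ be $I$.

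We have $F(T_{i_s})=D_s(0)\times\{c:c_s=0\}$. Since $D_s(0)\subset D_s(\tau)$, the mapping $T_{i_s}$ is quasi-nonexpansive. Along a sequence whose residuals for $T_{i_s}$ tend to zero, the coordinate $c_s$ tends to zero. Hence the distance of the first component from each $K_t$ of level $s$ tends to zero. It follows that $T_{i_s}\in\mathcal D_0$.

Take $A(x,c)=(x-g,c)$ and $\rho=1$. By (P4), $u^*=0$. Start (1) at $(0,(c_{1,s})_s)$. Only $T_{i_s}$ changes the coordinate $c_s$. By induction, the $n$th iterate has second component $(c_{n,s})_s$, and at step $n$ the mapping $T_{i_s}$ is evaluated at a point with $c_s=c_{n,s}$. The first components therefore satisfy $\xi_{n+1}=\lambda_ng+(1-\lambda_n)V_n\xi_n$. By the claim, they do not converge strongly to $0$. □

Thus, for an array satisfying $(B_0)$, conditions (C2) and (D) guarantee convergence for all families in $\mathcal D_0$ with a common fixed point *if and only if* the array has no staircase. For nonexpansive families we claim only the "if" part and the example in (ii).

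The last theorem of this section shows that the constant $b_\kappa$ is sharp, already for the W-mappings of [6] with constant weights.

**Theorem 3.4.** *Let $0<\kappa<1$ and $b_\kappa<b<1$. Put $\gamma_{n,i}=b$ for $i\le n$ and $\gamma_{n,i}=0$ for $i>n$. There are linear $\kappa$-strict pseudocontractions $T_i$ on $\mathbb R^2$ such that $C=\{0\}$ and $W_n=I$ for all large $n$. Consequently, for $Ax=x-g$ with $g\ne0$, $\rho=1$ and any steps satisfying* (C2), *the sequence* (1) *converges to $g\notin C$.*

*Proof.* The inequality $b>b_\kappa$ means that $d:=b+\kappa(1+\sqrt b)^2-1>0$. Choose $m$ with $(m-2)d>1$. Put $a_1=a_{m+1}=0$ and $a_j=(-1/\sqrt b)^j$ for $2\le j\le m$, and let
$$\phi_j=b^2a_{j+1}^2+\kappa(a_j-ba_{j+1})^2-a_j^2\qquad(1\le j\le m).$$
Then $\phi_1\ge0$, $b^j\phi_j=d$ for $2\le j<m$, and $b^m\phi_m=\kappa-1$. So $\sum_jb^j\phi_j>0$, and there is $\delta>0$ with $\sum_jb^j(\phi_j-\delta)=0$. Define $s_{m+1}=0$ and $s_j=bs_{j+1}+(\phi_j-\delta)/2$. Then $s_1=0$.

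Identify $\mathbb R^2$ with $\mathbb C$, and put $h_j=\varepsilon^2s_j+\sqrt{-1}\,\varepsilon a_j$. For $1\le j\le m$,
$$|1+bh_{j+1}|^2+\kappa|h_j-bh_{j+1}|^2-|1+h_j|^2=\delta\varepsilon^2+O(\varepsilon^4).$$
For small $\varepsilon>0$, the numbers $\tau_j=(1+h_j)/(1+bh_{j+1})$ therefore satisfy $|\tau_j|^2\le1+\kappa|1-\tau_j|^2$.

Let $T_j$ be multiplication by $\tau_j$ for $j\le m$, and let $T_j=I$ for $j>m$. These mappings are $\kappa$-strict pseudocontractions, and $C=\{0\}$ because $\tau_m\ne1$. For $n\ge m$, backward induction gives $U_{n,j}=(1+bh_j)I$ for $j\le m+1$. Since $h_1=0$, we obtain $W_n=I$. The last assertion follows from $x_{n+1}-g=(1-\lambda_n)(x_n-g)$ for $n\ge m$. □

## 4. Application

We consider a convexly constrained linear inverse problem in which the constraints are cheap to apply and the equations are expensive. Let $D_1,\dots,D_r\subset H$ be closed convex sets, let $B_1,B_2,\dots$ be nonzero bounded linear operators on $H$, and let $y_j\in H$. Assume that
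$$S=\{x\in D_1\cap\dots\cap D_r:\ B_jx=y_j\text{ for all }j\}\neq\emptyset .$$
Let $f:H\to\mathbb R$ be Fréchet differentiable with an $\alpha$-strongly monotone and $\beta$-Lipschitzian gradient. Its minimizer over $S$ is the solution of $VI(S,\nabla f)$. The mappings
$$T_i=P_{D_i}\quad(i\le r),\qquad T_{r+j}x=x-\|B_j\|^{-2}B_j^*(B_jx-y_j)\quad(j\in\mathbb N)$$
are nonexpansive, and $S$ is their common f*ixed* point set.

Choose integers $n_1<n_2<\cdots$, and let $\nu(k)$ be the exponent of $2$ in $k$. At step $n_k$, put $\gamma_{n_k,i}=1/2$ for $i\le r+1+\nu(k)$ and $\gamma_{n_k,i}=0$ otherwise. At all other steps, take arbitrary $\gamma_{n,1},\dots,\gamma_{n,r}\in[0,1/2]$ and put $\gamma_{n,i}=0$ for $i>r$. The equations are then used only at the steps $n_k$.

**Theorem 4.1.** *In this setting, let $\rho\in(0,2\alpha/\beta^2)$. If $n_{k+1}/n_k\to1$, then for every $x_1\in H$ the sequence*
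$$x_{n+1}=\Bigl(I-\frac{\rho}{n}\nabla f\Bigr)W_nx_n$$
*converges strongly to the minimizer of $f$ over $S$. If $n_{k+1}/n_k\not\to1$, the conclusion fails for a problem of this form in $H=\mathbb R$.*

*Proof.* For $i>r$, we have $\Gamma_{n,i}=2^{-i}$ if $n=n_k$ and $2^{i-r-1}$ divides $k$, and $\Gamma_{n,i}=0$ otherwise. Hence, for intervals $J_l$, we have $\Gamma_i(J_l)\to\infty$ exactly when the number of terms $n_k$ in $J_l$ tends to infinity. This criterion does not depend on $i>r$, so there is no staircase.

Let $\lambda_n=1/n$. If $n_{k+1}/n_k\to1$, then $\lambda[n_k,n_{k+1})\to0$. This gives (D) for $i>r$, and hence for all $i$. Theorem 3.1 applies.

For the converse, take $D_i=\mathbb R$, $B_j=I$, $y_j=0$, $f(x)=(x-1)^2/2$, $\rho=1$ and $x_1=1$. Then $S=\{0\}$ and $W_n=(1-\Gamma_{n,r+1})I$. On $J=[n_k,n_{k+1})$ we have $\lambda(J)\ge\log(n_{k+1}/n_k)$ and $\Gamma_{r+1}(J)\le1/2$. So (13) gives
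$$x_{n_{k+1}}\ge e^{-1}\bigl(1-n_k/n_{k+1}\bigr),$$
and the right-hand side does not tend to $0$. □

The steps $n_1,\dots,n_K$ use $\sum_{k\le K}(1+\nu(k))\le2K$ evaluations of the mappings $T_{r+j}$. With $n_k=\lfloor e^{\sqrt k}\rfloor$, the first $N$ steps therefore use at most $2\log^2(N+1)$ such evaluations, whereas the scheme of [6] uses a number of order $N^2$. This compares the cost of the steps, not the speed of convergence.
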